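# Typicality Classifiers from a Few Genotypes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tal, Tran and Portegies showed that classifiers built on typical genotypes have exponentially small error when all allele frequencies are known and bounded away from fixation. We replace the known frequencies by a fixed number of training genotypes and obtain a nearly optimal exponent for every frequency sequence. The classifier compares two empirical entropies and uses no prior. Trained on $m+r$ genotypes per population, it attains a fraction $1-O(1/r)$ of the best exponent of any locus-symmetric classifier trained on $m$ genotypes, even one tailored to the true frequencies. The fraction is uniform in $m$ and in the frequencies, and is already positive for $r=1$. For $r=0$ no classifier attains a uniformly positive fraction. We also remove the frequency cut-off. The optimal loss against the Bayes classifier with the true prior, uniformly in $m$, is then $(1+o(1))\log\log r/\log r$.

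Keywords: typical genotypes, universal classification, error exponent, sampling noise, frequency spectrum

## 1 Introduction

> It is a capital mistake to theorize before one has data.
> – A. Conan Doyle

A long genotype can reveal its source population even if each locus says very little. The central quantitative result of [Tal et al., 2016] expresses this through typical sets. Let two populations $P,Q$ have known frequencies $p_i,q_i\in(\delta,1-\delta)$ at $n$ independent biallelic loci. Their *cross entropy classifier* has error rate

$$E_n\le 2\exp\Big(-\frac{nC_Q^2}{2\log^2\frac{\delta}{1-\delta}}\Big),\qquad C_Q=\Big|\frac1n\sum_{i=1}^n(q_i-p_i)\log\frac{q_i}{1-q_i}\Big|, \tag{1}$$

where the populations are labelled so that $C_Q$ is at least its counterpart $C_P$.

In practice the frequencies are estimated from a few individuals. The number of unknowns then grows with $n$, and none of them is estimated consistently. For this situation, that paper gives simulations and a heuristic suggesting that typicality classifiers resist sampling noise, but no error bound.

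We construct a typicality classifier whose resistance to noise can be proved. Two training genotypes per population suffice for exponential decay. With a sufficiently large but fixed training set, its exponent exceeds the one in (1). Our main results compare it with the best possible classifier on each instance, with or without a cut-off, and show that the losses in this comparison are unavoidable. The proofs are in the appendices.

### 1.1 The population model

There are $n$ independent loci with $k$ alleles each. The case $k=2$ describes haploid SNP data. Larger $k$ covers diploid genotypes, and also independent haplotype blocks with arbitrary linkage disequilibrium inside each block.

At locus $i$ the allele distributions are $p_i$ and $q_i$. For $k=2$ we identify them with the frequencies of allele 1. The model has *cut-off* $\delta>0$ if all allele probabilities are at least $\delta$.

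A classifier sees independent training genotypes from both populations, and an independent test genotype $X$ drawn from $P$ or $Q$ with equal probability. Its error rate $E_n$ is averaged over all these genotypes. Frequencies are fixed and arbitrary unless stated otherwise. When they are random, we write $\overline E_n$ for the mean of $E_n$. Logarithms are natural, $D$ is relative entropy, and $Pf$ is the mean of $f$ under a law $P$.

### 1.2 The best exponent available from $m$ genotypes

Take $m\ge0$ training genotypes from each population, and let $w_i$ record the allele counts of both samples at locus $i$. Let $P_i$ and $Q_i$ be the laws of $(w_i,X_i)$ when $X$ comes from $P$ and from $Q$. For $0<s<1$ and a real *score* $\theta(w,x)$, put

$$R_i(s,\theta)=\big(P_ie^{-s\theta}\big)^{1-s}\big(Q_ie^{(1-s)\theta}\big)^{s},\qquad \Gamma_n=\sup_{s,\theta}\Big(-\sum_{i=1}^n\log R_i(s,\theta)\Big). \tag{2}$$

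By Markov's inequality, comparing $\sum_i\theta(w_i,X_i)$ with a suitable threshold gives error at most $\prod_iR_i(s,\theta)$. Finding the best score and threshold requires the frequencies.

Call a classifier *locus-symmetric* if reordering the loci in its input does not change its decision probabilities. Examples are the classifiers of [Tal et al., 2016] with estimated frequencies, and Bayes classifiers with any i.i.d. prior. Such a classifier may be designed with knowledge of the true frequencies; symmetry only prevents it from looking them up by locus number. We shall see that, under a cut-off, $\Gamma_n$ is the best exponent in this class.

For a law $\pi$ of the pair $(p,q)$, let $P_\pi,Q_\pi$ be the corresponding mixtures of the laws of $(w,X)$, and put

$$\rho_m(\pi;s)=\sum_{w,x}P_\pi(w,x)^{1-s}Q_\pi(w,x)^s,\qquad \rho_m(\pi)=\inf_{0<s<1}\rho_m(\pi;s). \tag{3}$$

Suppose that the pairs $(p_i,q_i)$ are i.i.d. with law $\pi$, as in the Beta model. The least mean error achievable from $m$ genotypes is that of the Bayes classifier with the true prior. By the theorem of [Chernoff, 1952], it satisfies $\overline E_n^{1/n}\to\rho_m(\pi)$.

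## 2 The spectrum typicality classifier

We use $m+r$ genotypes per population, with $r\ge1$. The first $m$ give the counts $w_i$. The other $r$ are *references*, with allele count vectors $y_i$ for $P$ and $z_i$ for $Q$. The data at a locus form a symbol $\omega=(w,y,z,x)$. Let $J$ be the number of possible symbols. For SNPs, $J=2(m+1)^2(r+1)^2$.

Adding the test allele to one reference sample or to the other gives

$$S_P(\omega)=(w,\,y+\mathbf 1_x,\,z),\qquad S_Q(\omega)=(w,\,y,\,z+\mathbf 1_x).$$

The empirical distribution of $S_P(\omega_1),\dots,S_P(\omega_n)$ is the joint frequency spectrum obtained by assigning $X$ to $P$. Let $\widehat H_P$ be its entropy, and define $\widehat H_Q$ likewise. Set

$$L_P=\widehat H_P-\frac1n\sum_{i=1}^n\log\frac{y_i(X_i)+1}{r+1},\qquad L_Q=\widehat H_Q-\frac1n\sum_{i=1}^n\log\frac{z_i(X_i)+1}{r+1}. \tag{4}$$

The *spectrum classifier* assigns $X$ to $P$ if $L_P\le L_Q$, and to $Q$ otherwise. It needs only one pass over the loci and does not use $\delta$.

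If $X$ comes from $P$, its allele is a uniform draw from the enlarged reference sample, whatever the frequencies are. Up to a term common to both populations, $L_P$ measures how atypical the data are for this known law.

## 3 Error bounds

### 3.1 Arbitrary frequencies with a cut-off

**Theorem 3.1.1.** *Let $m\ge0$, $r\ge1$ and $n\ge2$. For every frequency sequence with cut-off $\delta$:*

*(a) The spectrum classifier satisfies*

$$E_n\le(n+1)^J\exp\Big(-\frac{r}{r+C_\delta}\,\Gamma_n\Big),$$

*where $C_\delta$ depends only on $\delta$.*

*(b) Every locus-symmetric classifier trained on $m$ genotypes per population satisfies*

$$E_n\ge\exp\big(-\Gamma_n-C_{\delta,m}\sqrt n\log n\big).$$

The loss in (a) is multiplicative, so the comparison remains meaningful however close the populations are. The following estimate makes the exponent explicit.

**Proposition 3.1.1.** *Under a cut-off, $\Gamma_n\ge-n\log\rho_m(\pi_n)$, where $\pi_n$ is the empirical law of the pairs $(p_i,q_i)$. For $k=2$, $m\ge1$ and any law $\pi$,*

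$$1-\rho_m(\pi)\ge\frac{m\Delta^2}{1+2m\Delta},\qquad \Delta=\mathbb E_\pi(p-q)^2. \tag{5}$$

To compare with (1), take $\pi=\pi_n$. Since $C_Q\le\sqrt\Delta\,\log\frac{1-\delta}{\delta}$, the exponent per locus in (1) is at most $\Delta/2$. As $m,r\to\infty$, our lower bound on the exponent tends to $-\log(1-\Delta/2)$, which is strictly larger when $\Delta>0$. Thus a training size depending only on $\delta$ and $\Delta$ gives a better exponent than (1) gives with exact frequencies.

Taking $m=r=1$ shows that two genotypes per population give exponential decay whenever $\Delta$ stays away from zero. One genotype is not enough for any classifier. Indeed, let $p_i=\frac12$, let the $q_i$ be independent and uniform on $\{\frac14,\frac34\}$, and draw $X$ from $P$. All observed alleles are then independent fair bits. Exchanging the populations gives the same data with the opposite correct answer.

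### 3.2 Removing the cut-off

**Theorem 3.2.1.** *There are constants $c_r\in[\frac18,1]$, depending only on $r\ge1$, with*

$$1-c_r\le(1+o(1))\frac{\log\log r}{\log r}\qquad(r\to\infty),$$

*for which the following holds. Let the pairs $(p_i,q_i)$ be independent, possibly deterministic, and let $\pi$ be the average of their laws. For all $k,m,n$, the spectrum classifier satisfies*

$$\overline E_n\le(n+1)^J\big(1-c_r(1-\rho_m(\pi))\big)^n. \tag{6}$$

In the i.i.d. model, the exponential rate in (6) is exactly that of the true-prior Bayes classifier with $m$ genotypes, after each locus has been erased independently with probability $1-c_r$. Ignorance of the prior therefore costs at most $r$ genotypes per population and a fraction $1-c_r$ of the loci.

### 3.3 The losses are unavoidable

Consider a sequence of classifiers, not depending on $\pi$, trained on $N=m+r$ genotypes per population. We now allow $r=0$. Say that it has *efficiency* $c\in[0,1]$ on a family of priors if, for i.i.d. frequencies from each $\pi$ in the family,

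$$\limsup_{n\to\infty}\overline E_n^{1/n}\le1-c(1-\rho_m(\pi)).$$

Theorem 3.2.1 gives efficiency $c_r$ on all priors. A bound $E_n\le e^{-c\Gamma_n+o(n)}$ that is uniform over frequencies with cut-off $\delta$ gives efficiency $c$ on priors with that cut-off (Appendix B.4). The next result therefore limits both kinds of guarantee.

**Theorem 3.3.1.** *Let $k=2$ and $0<\delta<\frac12$. For any sequence of classifiers:*

*(a) If $r=0$, positive efficiency on the priors with cut-off $\delta$ is impossible, for every $m$.*

*(b) The efficiency on the priors with cut-off $\delta$ is at most $1-\frac1{2N+1}$.*

*(c) The efficiency on all priors is at most $1-(1-o(1))\frac{\log\log N}{\log N}$ as $N\to\infty$.*

Positive efficiency is thus possible exactly when $r\ge1$. The smallest loss $1-c$ that can be guaranteed uniformly in $m$ has order $1/r$ with a cut-off. Without a cut-off it is asymptotic to $\log\log r/\log r$. The spectrum classifier attains both rates.

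### 3.4 Sampling noise in the cross entropy classifier

Inserting estimates into the classifier behind (1) does not give such bounds. That classifier asks whether $-\frac1n\log q(X)$ is nearer to the entropy rate of $Q$, in which case it answers $Q$, or to the cross entropy rate, in which case it answers $P$. The roles of the populations are exchanged if $C_P>C_Q$.

As in [Tal et al., 2016], estimate the frequencies by sample proportions from $N$ genotypes, replacing $0$ and $1$ by $\frac1{2N+1}$ and $1-\frac1{2N+1}$.

**Proposition 3.4.1.** *For every $N\ge1$ there is $\eta>0$ such that, if all frequencies lie within $\eta$ of $\frac12$, the cross entropy classifier with these estimates has $E_n\to\frac12$.*

This includes $p_i=\frac12$, $q_i=\frac12-\eta$, for which the spectrum classifier has exponentially small error with two genotypes per population. The resilience seen in the earlier simulations therefore depends on the population model.

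## 4 Discussion

For stationary sources, classification from training sequences by empirical entropies was developed by [Gutman, 1989] and refined by [Zhou et al., 2020]. Rule (4) follows Gutman's idea of merging the test sequence with each training sample in turn. Here the merging takes place across individuals within a locus, since the distribution changes from one locus to the next.

For non-identically distributed features, [Shahrivari and Zlatanov, 2020] obtain vanishing error by comparing empirical distributions of whole feature vectors. This requires the populations to differ after averaging over loci. In related high-dimensional models, [Hall and Pham, 2010], [Huang and Meyn, 2012] and [Gerber et al., 2023] determine worst-case rates up to constants, and [Dicker and Zhao, 2014] construct empirical Bayes classifiers. We know of no earlier result giving nearly the full optimal exponent on each instance from a fixed number of training vectors.

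Several ideas used here come from other work.

- Comparison with symmetric rules goes back to [Robbins, 1951], and appears for large-alphabet classification in [Acharya et al., 2012].
- Seeking a uniform fraction of the Bayes exponent is the competitive minimax criterion of [Feder and Merhav, 2002]. Our lower bounds start from the standard change of measure for that criterion.
- [Robbins, 1956] observed that a binomial Bayes estimator can be learned using one additional trial. The distinction between $r=0$ and $r=1$ is a counterpart for error exponents.
- The ratio (A.2.1) is a permutation e-value of the type in [Wang and Ramdas, 2022], and our use of Hölder's inequality is in the manner of [Gallager, 1965].

Three limitations remain. Dependence between different loci or blocks is not covered. The factor $(n+1)^J$ is crude for short genotypes. Finally, the losses are sharp as guarantees uniform in $m$, but we do not determine them for each pair with $m$ much larger than $r$.

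## 5 Conclusion

Exponentially reliable classification by typicality needs neither known frequencies nor a cut-off. Testing whether a genotype is a typical member of a small reference sample recovers nearly the best exponent available from the remaining training data.

## References

[Acharya et al., 2012] Acharya, J., Das, H., Jafarpour, A., Orlitsky, A., Pan, S., and Suresh, A. T. (2012). Competitive classification and closeness testing. *Conference on Learning Theory*.

[Chernoff, 1952] Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 23:493–507.

[Dicker and Zhao, 2014] Dicker, L. H. and Zhao, S. D. (2014). Nonparametric empirical Bayes and maximum likelihood estimation for high-dimensional data analysis. arXiv:1407.2635.

[Feder and Merhav, 2002] Feder, M. and Merhav, N. (2002). Universal composite hypothesis testing: a competitive minimax approach. *IEEE Trans. Inf. Theory*, 48:1504–1517.

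[Gallager, 1965] Gallager, R. G. (1965). A simple derivation of the coding theorem and some applications. *IEEE Trans. Inf. Theory*, 11:3–18.

[Gerber et al., 2023] Gerber, P. R., Han, Y., and Polyanskiy, Y. (2023). Minimax optimal testing by classification. *Conference on Learning Theory*.

[Gutman, 1989] Gutman, M. (1989). Asymptotically optimal classification for multiple tests with empirically observed statistics. *IEEE Trans. Inf. Theory*, 35:401–408.

[Hall and Pham, 2010] Hall, P. and Pham, T. (2010). Optimal properties of centroid-based classifiers for very high-dimensional data. arXiv:1002.4781.

[Huang and Meyn, 2012] Huang, D. and Meyn, S. (2012). Classification with high-dimensional sparse samples. arXiv:1202.1574.

[Robbins, 1951] Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symposium*.

[Robbins, 1956] Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symposium*.

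[Shahrivari and Zlatanov, 2020] Shahrivari, F. and Zlatanov, N. (2020). On supervised classification of feature vectors with independent and non-identically distributed elements. arXiv:2008.00190.

[Tal et al., 2016] Tal, O., Tran, T. D., and Portegies, J. (2016). From typical sequences to typical genotypes. Preprint, October 13, 2016.

[Wang and Ramdas, 2022] Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *J. R. Stat. Soc. B*, 84:822–852.

[Zhou et al., 2020] Zhou, L., Tan, V. Y. F., and Motani, M. (2020). Second-order asymptotically optimal statistical classification. *Information and Inference*, 9:81–111.

## A Appendix A

Throughout, $\alpha=1/(r+1)$. In the upper bounds we treat a test genotype from $P$. The other error is bounded by exchanging the populations and replacing $(s,\theta)$ by $(1-s,-\theta)$, which preserves (2).

### A.1 Reduction to single loci

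Let $\mathbb E_i$ denote expectation over $\omega_i$, including the frequencies if they are random. Put

$$\mu_P(\omega)=\frac{y(x)+1}{r+1},\qquad \mu_Q(\omega)=\frac{z(x)+1}{r+1}.$$

By exchangeability, $\mu_P$ is the conditional law of $\omega$ given $S_P(\omega)$, for any frequencies and any mixture of them.

Call a function $b\ge0$ a *$P$-bet* if $\sum_{\omega:S_P(\omega)=S}\mu_P(\omega)b(\omega)\le1$ for every $S$. Thus $\mathbb E_i[b\mid S_P]\le1$. Define *$Q$-bets* in the same way from $S_Q$ and $\mu_Q$.

**Lemma A.1.1.** *Let $0<s<1$, and let $\beta$ be a $Q$-bet that is almost surely positive at each locus. Then*

$$\Pr[L_Q\le L_P\mid X\sim P]\le(n+1)^J\sup_b\prod_{i=1}^n\mathbb E_i(b/\beta)^s,$$

*where the supremum is over $P$-bets.*

*Proof.* Let $T$ be the empirical law of the $\omega_i$, with entropy $H(T)$. Gibbs' inequality on each fibre of $S_P$ gives

$$\max_b\prod_ib(\omega_i)=e^{n(L_P-H(T))}.$$

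The maximum is attained by $b_T(\omega)=T(\omega\mid S_P(\omega))/\mu_P(\omega)$, with $b_T=1$ on unobserved fibres. The same identity holds for $Q$. Hence $L_Q\le L_P$ implies $\prod_ib_T(\omega_i)\ge\prod_i\beta(\omega_i)$. There are at most $(n+1)^J$ possible bets $b_T$. Apply Markov's inequality to $\prod_i(b/\beta)^s(\omega_i)$ for each of these fixed bets, and sum. □

### A.2 The bet attached to a score

Fix one locus, with fixed or random frequencies. Let $P,Q$ be the two laws of $(w,X)$, and define $R$ from them as in (2). Given $s$ and $\theta$, set

$$g=e^{(1-s)\theta},\qquad A=\frac1r\sum_{x'}z(x')g(w,x'),\qquad \beta(\omega)=\frac{g(w,x)}{\alpha g(w,x)+(1-\alpha)A}. \tag{A.2.1}$$

The denominator is the $\mu_Q$-mean of $g$ on the fibre of $S_Q$, so $\beta$ is a positive $Q$-bet. Also put

$$u=\frac{A}{g(w,x)},\qquad \chi=su^{s-1}+(1-s)u^s-1.$$

**Lemma A.2.1.** *For a $P$-bet $b$, write $\nu(f)=\mathbb E[b^sf]$. Then:*

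*(i) $\nu(f)\le\mathbb Ef$ for every function $f\ge0$ of $w$;*

*(ii) $\nu(u^{\kappa s})\le R(s,\kappa\theta)$ for every $\kappa\ge1$;*

*(iii) $\mathbb E(b/\beta)^s\le\alpha\nu(1)+(1-\alpha)\nu(u^s)+\alpha\nu(\chi)$.*

*Proof.* Jensen's inequality gives $\mathbb E[b^s\mid S_P]\le1$, which proves (i).

For (ii), Hölder's inequality gives

$$\nu(u^{\kappa s})=\mathbb E\big[(bA^\kappa)^s(e^{-s\kappa\theta})^{1-s}\big]\le\big(\mathbb E[bA^\kappa]\big)^s\big(Pe^{-s\kappa\theta}\big)^{1-s}.$$

Since $A$ is a function of $S_P$, we have $\mathbb E[bA^\kappa]\le\mathbb EA^\kappa$. The pair formed by $w$ and any one reference allele from the second population has law $Q$. Convexity therefore gives $\mathbb EA^\kappa\le Qg^\kappa$, and (ii) follows.

For (iii), concavity of $t\mapsto t^s$ gives

$$\beta^{-s}=u^s\big(1+\alpha(u^{-1}-1)\big)^s\le u^s\big(1+s\alpha(u^{-1}-1)\big)=\alpha+(1-\alpha)u^s+\alpha\chi.\qquad\square$$

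## B Appendix B

This appendix proves the results of Section 3.1. In B.1–B.3 we assume cut-off $\delta$. Then $k\le1/\delta$, and every atom of $P_i$ and $Q_i$ has mass at least $\delta^{2m+1}$.

### B.1 The optimal score

**Lemma B.1.1.** *The supremum in (2) is attained at a pair $(s,\theta)$ whose tilted laws $T_i\propto P_ie^{-s\theta}$ and $T_i'\propto Q_ie^{(1-s)\theta}$ satisfy*

$$\sum_iT_i=\sum_iT_i',\qquad \sum_iD(T_i\|P_i)\le\Gamma_n,\qquad \sum_iD(T_i'\|Q_i)\le\Gamma_n. \tag{B.1.1}$$

*Moreover, the oscillation $d(w)=\max_x\theta(w,x)-\min_x\theta(w,x)$ satisfies*

$$d(w)\le2\log(1/\delta),\qquad \sum_iP_id^2\le C\,\Gamma_n, \tag{B.1.2}$$

*with $C$ depending only on $\delta$.*

*Proof.* Let $G$ be the least $t$ for which some probability laws $T_i,T_i'$ satisfy (B.1.1) with $t$ in place of $\Gamma_n$. This convex program has a minimizer by compactness.

For any $(s,\theta)$, the Gibbs variational formula shows that

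$$(1-s)\sum_iD(T_i\|P_i)+s\sum_iD(T_i'\|Q_i)+s(1-s)\sum_i(T_i\theta-T_i'\theta) \tag{B.1.3}$$

has minimum $-\sum_i\log R_i(s,\theta)$ over all probability laws, attained only at the tilted laws. Evaluating (B.1.3) at a minimizer of the program gives $0\le\Gamma_n\le G$. If $G=0$, the lemma holds with $\theta=0$.

Suppose $G>0$. Slater's condition holds: take $T_i=T_i'=P_i$, which have full support, and $t$ large. So there are Lagrange multipliers $1-s,s\ge0$ for the two inequalities and $\lambda(w,x)$ for the equality. A minimizer of the program minimizes the resulting Lagrangian, with value $G$.

If $s=0$, the choice $T_i=T_i'=P_i$ makes the Lagrangian zero, which is impossible. Similarly $s\ne1$. With $\theta=\lambda/(s(1-s))$, the Lagrangian is (B.1.3). This proves $\Gamma_n=G$ and (B.1.1).

The equality in (B.1.1) can be written as

$$e^{\theta(w,x)}=\frac{\sum_ia_i(w)p_i(x)}{\sum_ia_i'(w)q_i(x)}$$

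with positive weights $a_i,a_i'$. As $x$ varies, numerator and denominator each change by a factor of at most $1/\delta$. This gives the first bound in (B.1.2).

For the second, suppose $s\ge\frac12$. With a normalizing constant $t_i$,

$$\sum_x\Big(\sqrt{P_i(w,x)}-\sqrt{T_i(w,x)}\Big)^2=P_i(w)\sum_xp_i(x)\big(1-t_ie^{-s\theta(w,x)/2}\big)^2.$$

Keep only two alleles at which $\theta(w,\cdot)$ is smallest and largest. For real $a$ and $0\le\ell\le1$ we have $(1-a)^2+(1-\ell a)^2\ge(1-\ell)^2/2$. Taking $\ell=e^{-sd(w)/2}$, the last display is at least

$$\tfrac\delta2P_i(w)\big(1-e^{-d(w)/4}\big)^2\ge C^{-1}P_i(w)d(w)^2.$$

Sum over $w$ and $i$, and use $\sum(\sqrt{P_i}-\sqrt{T_i})^2\le D(T_i\|P_i)$. If $s<\frac12$, argue with $T_i'$ and $Q_i$ instead. This suffices because $w$ has the same law under $P_i$ and $Q_i$. □

### B.2 Proof of Theorem 3.1.1(a)

Constants $C$ here depend only on $\delta$. Take $(s,\theta)$ from Lemma B.1.1, fix $0<\gamma\le1$, and let $\beta$ be the bet attached to $\gamma\theta$. Fix a $P$-bet $b$, and let $\nu_i$ be the functional of Lemma A.2.1 at locus $i$. Write

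$$R_i=R_i(s,\gamma\theta),\qquad V_i=\gamma^2P_id^2\le C.$$

We have $|\log u|\le\gamma d(w)\le C$. As a function of $\log u$, the quantity $\chi$ vanishes together with its first derivative at zero, and its second derivative is at most $e^{|\log u|}$. Lemma A.2.1(i) therefore gives

$$\nu_i(\chi)\le CV_i,\qquad \nu_i(u^s)\le P_ie^{\gamma d}\le e^{C\sqrt{V_i}}.$$

By Jensen's inequality and the equality of the $w$-marginals,

$$\log R_i\ge s(1-s)\gamma\,(Q_i\theta-P_i\theta)\ge-\gamma P_id\ge-\sqrt{V_i}.$$

Define $t_i$ by $e^{-t_i}=\min\{R_i,e^{C\sqrt{V_i}}\}$. Then $|t_i|\le C\sqrt{V_i}$, and Lemma A.2.1(ii) gives $\nu_i(u^s)\le e^{-t_i}$. By part (iii) of that lemma,

$$\begin{aligned}\log\mathbb E_i(b/\beta)^s&\le\log\big(\alpha+(1-\alpha)e^{-t_i}+C\alpha V_i\big)\\&\le-t_i+\alpha(e^{t_i}-1)+C\alpha V_ie^{t_i}\\&\le-(1-\alpha)t_i+C\alpha V_i\\&\le(1-\alpha)\log R_i+C\alpha V_i.\end{aligned}$$

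The function $\gamma\mapsto\sum_i\log R_i(s,\gamma\theta)$ is convex and vanishes at zero, so it is at most $-\gamma\Gamma_n$. Summing over loci and using (B.1.2),

$$\sum_i\log\mathbb E_i(b/\beta)^s\le-\frac{\gamma(r-C\gamma)}{r+1}\,\Gamma_n.$$

Choose $\gamma=r/(r+C+1)$. The coefficient of $-\Gamma_n$ becomes $\gamma^2$, which is at least $r/(r+(C+2)^2)$. Lemma A.1.1 completes the proof. □

### B.3 Proof of Theorem 3.1.1(b)

Constants now depend on $\delta$ and $m$. Given the counts $w_i$, the arrangement of alleles among training individuals is uniform under both hypotheses. It can therefore be absorbed into the randomization of the classifier. By symmetry, the decision probabilities then depend only on the vector $t$ that counts the occurrences of each pair $(w,x)$. Hence, for every $t$,

$$E_n\ge\tfrac12\min\{\Pr\nolimits_P(t),\Pr\nolimits_Q(t)\}.$$

Sample the pairs independently from the laws $T_i$ of Lemma B.1.1. The variances of $\log(T_i/P_i)$ are uniformly bounded. By Chebyshev's inequality, with probability at least $\frac12$ the count vector is within $C\sqrt n$ of $\sum_iT_i$ in $\ell^1$, and $\sum_i\log(T_i/P_i)\le\Gamma_n+C\sqrt n$.

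There are polynomially many count vectors. So some $t$ within $C\sqrt n$ of $\sum_iT_i$ has $\Pr_P(t)\ge e^{-\Gamma_n-C\sqrt n}$. Likewise, some $t'$ within $C\sqrt n$ of $\sum_iT_i'=\sum_iT_i$ has $\Pr_Q(t')\ge e^{-\Gamma_n-C\sqrt n}$.

Moving one unit of a count vector to another symbol multiplies its probability by at least $\delta^{2m+1}/n$. To see this, change the first occurrence of the old symbol in each sequence. The probability of the sequence is multiplied by at least $\delta^{2m+1}$, and each image has at most $n$ preimages.

At most $C\sqrt n$ such moves lead from $t$ to $t'$. Thus $t'$ has probability at least $e^{-\Gamma_n-C\sqrt n\log n}$ under both hypotheses. □

### B.4 Explicit and averaged exponents

*Proof of Proposition 3.1.1.* Take $\theta=\log(P_{\pi_n}/Q_{\pi_n})$. The arithmetic–geometric mean inequality gives $\prod_iR_i(s,\theta)\le\rho_m(\pi_n;s)^n$, which proves the first assertion.

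For any function $f$, factor $P_\pi-Q_\pi$ as a difference of squares and apply the Cauchy–Schwarz inequality. This gives

$$(P_\pi f-Q_\pi f)^2\le4\big(1-\rho_m(\pi;\tfrac12)\big)\big(P_\pi f^2+Q_\pi f^2\big).$$

Take $f=(X-\frac12)(\hat p-\hat q)$, where $\hat p,\hat q$ are the sample proportions recorded in $w$. Then $P_\pi f-Q_\pi f=\Delta$, and both second moments are at most $\frac14(\Delta+\frac1{2m})$. This proves (5). □

For i.i.d. frequencies with law $\pi$ and a cut-off, take instead $\theta=\log(P_\pi/Q_\pi)$. Hölder's inequality gives $\mathbb ER_i(s,\theta)\le\rho_m(\pi;s)$, so $\mathbb Ee^{-\Gamma_n}\le\rho_m(\pi)^n$. For $0\le c\le1$, concavity yields

$$\mathbb Ee^{-c\Gamma_n}\le\rho_m(\pi)^{cn}\le\big(1-c(1-\rho_m(\pi))\big)^n,$$

as used in Section 3.3.

## C Appendix C

This appendix proves Theorem 3.2.1. Write $\mathbb E=\frac1n\sum_i\mathbb E_i$, which is expectation at one locus with prior $\pi$. Abbreviate $\rho(s)=\rho_m(\pi;s)$ and $\rho=\rho_m(\pi)$. By Lemma A.1.1 and the arithmetic–geometric mean inequality, it suffices to find $s$ and an almost surely positive $Q$-bet $\beta$ such that

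$$\mathbb E(b/\beta)^s\le1-c_r(1-\rho)\quad\text{for every }P\text{-bet }b. \tag{C.0.1}$$

The function $1-\rho(s)$ is nonnegative and concave, and extends continuously to $[0,1]$. Consequently, for $0<\sigma\le\frac12$,

$$\max_{\sigma\le s\le1-\sigma}(1-\rho(s))\ge(1-\sigma)(1-\rho). \tag{C.0.2}$$

### C.1 A bound for every $r\ge1$

List the reference alleles in order. Let $f$ be the square root of the joint probability of $w$, the test allele and these two lists. Let $f_j$ be $f$ evaluated after exchanging the test allele with the $j$th reference allele from $Q$. Set

$$\beta=\frac{f}{\alpha(f+f_1+\dots+f_r)},$$

with $\beta=1$ where the denominator vanishes. This depends only on $\omega$ and is almost surely positive. It is a $Q$-bet because its denominator is the $\mu_Q$-mean of $f$ on the fibre.

The $(w,X)$-marginals of $f^2$ and $f_j^2$ are $P_\pi$ and $Q_\pi$. The Cauchy–Schwarz inequality gives $\sum ff_j\le\rho(\frac12)$, and hence $\mathbb E\beta^{-1}\le\alpha+(1-\alpha)\rho(\frac12)$. Since $\mathbb Eb\le1$, a second application gives

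$$\mathbb E(b/\beta)^{1/2}\le\sqrt{1-(1-\alpha)\big(1-\rho(\tfrac12)\big)}\le1-\frac{1-\alpha}{4}(1-\rho).$$

The last step uses (C.0.2) with $\sigma=\frac12$. Thus (C.0.1) holds with $c_r=\frac18$.

### C.2 The sharp bound for large $r$

For large $r$, put

$$\tau=\frac1{\log r},\qquad \sigma=\frac{\log\log r}{\log r-5\log\log r},\qquad \kappa=1+\sigma,$$

and choose $s\in[\sigma,1-\sigma]$ attaining the maximum in (C.0.2). Note that $\kappa s\le1$ and $\kappa(1-s)\le1$.

Let $\theta^*=\log(P_\pi/Q_\pi)\in[-\infty,\infty]$, with $\theta^*=0$ where both masses vanish. Let $\theta$ be $\theta^*$ truncated to the interval

$$\Big[-\frac{\log(1/\tau)}{1-s},\ \frac{\log(1/\tau)}s\Big].$$

**Lemma C.2.1.** *We have $R(s,\theta)\le1-(1-\tau)(1-\rho(s))$ and $R(s,\kappa\theta)\le1$.*

*Proof.* At a point $(w,x)$ with masses $a=P_\pi(w,x)$ and $a'=Q_\pi(w,x)$, define the convex function

$$F(t)=(1-s)ae^{-st}+sa'e^{(1-s)t}.$$

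Summing over points, $\sum F(0)=1$ and $\sum\inf F=\rho(s)$. The weighted arithmetic–geometric mean inequality gives $R(s,\vartheta)\le\sum F(\vartheta)$ for any score $\vartheta$.

Suppose $\theta^*>L=\log(1/\tau)/s$. Then

$$F(L)-\inf F=s(1-s)\int_L^\infty e^{-st}(a-a'e^t)_+\,dt\le\tau\big(F(0)-\inf F\big),$$

because $(a-a'e^t)_+$ is nonincreasing and $e^{-sL}=\tau$. Truncation from below is symmetric, and there is no loss at untruncated points. Summation gives the first assertion.

For the second, it suffices to show $F(\kappa\theta)\le F(0)$. If $a,a'>0$, the weighted arithmetic–geometric mean inequality gives

$$F(\kappa\theta^*)\le(1-s)\big[(1-\kappa s)a+\kappa sa'\big]+s\big[\kappa(1-s)a+(1-\kappa(1-s))a'\big]=F(0).$$

Since $\kappa\theta$ lies between $0$ and $\kappa\theta^*$, convexity gives the claim. If $a$ or $a'$ vanishes, $F$ is nonincreasing in the direction of $\theta$, and the claim is immediate. □

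Let $\beta$ be the bet attached to $\theta$, and put $v=u^s$. The truncation ensures $A\ge\tau$ and $e^{-s\theta}\ge\tau$. Therefore

$$v=A^s(e^{-s\theta})^{1-s}\ge\tau.$$

Compare the functions

$$\chi(v)=sv^{1-1/s}+(1-s)v-1,\qquad \psi(v)=v^\kappa-\kappa v+\sigma.$$

Both vanish together with their first derivatives at $v=1$. For $v\ge\tau$,

$$\frac{\chi''(v)}{\psi''(v)}=\frac{1-s}{s\kappa\sigma}\,v^{-\sigma-1/s}\le K:=\sigma^{-2}\tau^{-1-1/\sigma}\le\frac r{(\log r)^2}.$$

Here we used $\tau^{-1/\sigma}=r/(\log r)^5$ and $\sigma\ge1/\log r$. Hence $\chi\le K\psi$ on $[\tau,\infty)$, and Lemma A.2.1(iii) gives

$$\mathbb E(b/\beta)^s\le\alpha(1+K\sigma)\,\nu(1)+(1-\alpha-\alpha K\kappa)\,\nu(v)+\alpha K\,\nu(v^\kappa).$$

For large $r$ the three coefficients are nonnegative, and they sum to one. The middle one is at least $1-3/(\log r)^2$. Lemmas A.2.1 and C.2.1, with (C.0.2), give

$$\nu(1)\le1,\qquad \nu(v^\kappa)\le1,\qquad \nu(v)\le1-(1-\tau)(1-\sigma)(1-\rho).$$

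Thus (C.0.1) holds with

$$c_r=\Big(1-\frac3{(\log r)^2}\Big)(1-\tau)(1-\sigma)=1-(1+o(1))\frac{\log\log r}{\log r}.$$

Together with C.1, this proves Theorem 3.2.1. □

## D Appendix D

### D.1 Proof of Theorem 3.3.1

Let $\mathsf P_\pi,\mathsf Q_\pi$ be the laws of all $2N+1$ alleles observed at a locus under the two hypotheses.

**Lemma D.1.1.** *Suppose that a sequence of classifiers has efficiency $c$ on $\{\pi,\pi'\}$. Then every law $T$ on $\{0,1\}^{2N+1}$ satisfies*

$$D(T\|\mathsf P_\pi)\ge c(1-\rho_m(\pi))\quad\text{or}\quad D(T\|\mathsf Q_{\pi'})\ge c(1-\rho_m(\pi')).$$

*Proof.* We may assume that both divergences are finite. Under $T^{\otimes n}$, one of the two answers has probability at least $\frac12$ for infinitely many $n$. Suppose it is $Q$. Apply the law of large numbers to $\log(T/\mathsf P_\pi)$. Along that subsequence, the answer $Q$ has probability at least $e^{-nD(T\|\mathsf P_\pi)-o(n)}$ under $\mathsf P_\pi^{\otimes n}$. Hence

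$$e^{-D(T\|\mathsf P_\pi)}\le1-c(1-\rho_m(\pi))\le e^{-c(1-\rho_m(\pi))}.$$

The answer $P$ gives the other alternative. □

We also use the standard inequality

$$1-\rho_m(\pi)\ge1-\rho_m(\pi;\tfrac12)\ge\tfrac12d_{TV}(P_\pi,Q_\pi)^2. \tag{D.1.1}$$

In each construction below, $\eta\to0$ with $N$ fixed.

*Part (a).* Here $N=m$. Let $t$ be uniform on a nondegenerate closed interval inside $(\delta,1-\delta)$. Let $h$ be the orthogonal polynomial of degree $2m$ for this law. Define $\pi$ by

$$p=t+m\eta h(t),\qquad q=t-(m+1)\eta h(t),$$

and obtain $\pi'$ by exchanging $p$ and $q$. Both priors have cut-off $\delta$ for small $\eta$. Let $T$ be the law of $2m+1$ bits that are independent Bernoulli$(t)$ given $t$. For $1\le j+l\le2m+1$,

$$\mathbb E_\pi p^jq^l=\mathbb Et^{j+l}+\eta\big(jm-l(m+1)\big)\mathbb E\big[h(t)t^{j+l-1}\big]+O(\eta^2).$$

The linear term vanishes for $j+l\le2m$ by orthogonality. It also vanishes for $(j,l)=(m+1,m)$. These moments determine $\mathsf P_\pi$ linearly, so $\mathsf P_\pi=T+O(\eta^2)$. Since $T$ has full support, $D(T\|\mathsf P_\pi)=O(\eta^4)$.

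For $(j,l)=(m,m+1)$ the linear term is nonzero. The probabilities under $P_\pi$ and $Q_\pi$ that all alleles equal 1 therefore differ by order $\eta$. By (D.1.1), $1-\rho_m(\pi)$ is at least a positive multiple of $\eta^2$. The same estimates hold for $D(T\|\mathsf Q_{\pi'})$ and $1-\rho_m(\pi')$. Lemma D.1.1 forces $c=0$.

*Part (b).* Put $a=\frac{2N}{2N+1}$ and $a'=2-a$. Let $\pi$ and $\pi'$ be the point masses at

$$\big(\tfrac12+a\eta,\ \tfrac12-a'\eta\big)\quad\text{and}\quad\big(\tfrac12+a'\eta,\ \tfrac12-a\eta\big).$$

By (D.1.1), both have $1-\rho_m\ge2\eta^2$. Under $T$, let all alleles be independent, with mean $\frac12$ for the test allele and means $\frac12+\eta$ and $\frac12-\eta$ for the two training samples. Both divergences in Lemma D.1.1 equal

$$2\eta^2\big(a^2+2N(1-a)^2\big)+o(\eta^2)=2\eta^2\frac{2N}{2N+1}+o(\eta^2).$$

Hence $c\le\frac{2N}{2N+1}$.

*Part (c).* Fix $0<\gamma<1$, take $N$ large, and set

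$$a=\frac{1-\gamma}{\log(N+1)},\qquad a'=\frac a{N+1},\qquad s=(\log N)^{-1/2}.$$

Let $\pi$ and $\pi'$ be the point masses at $(\eta,0)$ and $(\eta,a'\eta)$. Under $T$, let all alleles be independent, with mean $a\eta$ for the test allele and means $\eta$ and $0$ for the two training samples. Direct expansion gives

$$\begin{aligned}D(T\|\mathsf P_\pi)&=\eta(1-a+a\log a)+o(\eta),&1-\rho_m(\pi)&=\eta,\\D(T\|\mathsf Q_{\pi'})&=\eta(1-\gamma)+o(\eta),&1-\rho_m(\pi')&\ge\eta(1-s-N^{-s})+o(\eta).\end{aligned}$$

The last inequality uses $\rho_m(\pi';s)$ and $a'\le1/N$. Lemma D.1.1 now yields

$$c\le\max\Big\{1-a+a\log a,\ \frac{1-\gamma}{1-s-N^{-s}}\Big\}.$$

As $N\to\infty$, the second entry tends to $1-\gamma$, while the first equals $1-(1-\gamma+o(1))\log\log N/\log N$. Since $\gamma$ is arbitrary, (c) follows. □

### D.2 Proof of Proposition 3.4.1

Let $\hat p_i,\hat q_i$ be the estimates, and put $\ell_i=\log\frac{1-\hat q_i}{\hat q_i}$. The differences between $-\frac1n\log\hat q(X)$ and the estimated cross entropy and entropy rates are, respectively,

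$$U_n=\frac1n\sum_i(X_i-\hat p_i)\ell_i,\qquad W_n=\frac1n\sum_i(X_i-\hat q_i)\ell_i.$$

When $p_i=q_i=\frac12$, a summand of $U_n$ has mean zero. A summand of $W_n$ has mean $a=\mathbb E[(\frac12-\hat q_i)\ell_i]>0$. By continuity there is $\eta>0$ such that, for frequencies within $\eta$ of $\frac12$ and either source of $X$, the first mean lies in $[-a/3,a/3]$ and the second is at least $2a/3$.

The summands are bounded and independent across loci, so $|U_n|<|W_n|$ with probability tending to one. The rule based on $\hat q$ then answers $P$, whichever population $X$ came from. Symmetrically, the rule based on $\hat p$ answers $Q$ with probability tending to one. The choice between these two rules depends only on the training data. Hence $E_n\to\frac12$. □
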